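\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathcal{K}}
\newcommand\err{\mathrm{err}}
\newcommand\KL{\mathrm{KL}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Oracle Inequalities for Optimised Adaptive\\ Importance Samplers under Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimised adaptive importance samplers (OAIS) aim for the error bound of the best proposal in a family. That bound is governed by $\rho^\star$, the least second moment of the weights. We bound the cost of reaching it with no moment condition other than $\rho^\star<\infty$. Consider Gaussian proposals and any log-concave target on $\R^d$ that has overlap $\omega$ with the initial proposal. After $\mathcal{O}(\log^2N)$ rounds of empirical $\chi^2$-minimisation with $N$ particles, the mean absolute error is at most the bound for the best Gaussian, times a factor that can be fixed arbitrarily close to one, plus $\tilde{\mathcal{O}}(d\sqrt{\rho^\star/N}+d^2\rho^\star/(\omega^2N))$. Neither smoothness nor a compact parameter set is needed, and the $\chi^2$-divergence may be infinite at every iterate. The result extends to finite mixtures whose components all overlap the initial proposal, and to general smooth families under a Poincar\'e inequality. For log-concave targets and $N$ large enough, one clipped and normalised gradient step per round achieves the same rate up to logarithms. A lower bound shows that, over general families, the leading remainder is optimal up to logarithms.
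\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} importance sampling (AIS) estimates expectations under a density $\pi$, known up to a constant, by repeatedly drawing from a proposal and refitting it \cite{bugallo}. With a fixed proposal $q_\theta$ and $m$ particles, the mean-squared error (MSE) for a bounded test function $\phi$ is at most $4\|\phi\|_\infty^2\rho(\theta)/m$, where $\rho(\theta)=\int\pi^2/q_\theta$ \cite{agapiou}. \textit{Optimised adaptive importance samplers} (OAIS) \cite{am} therefore try to minimise $\rho$. The basic question about them is how many evaluations of the target it takes to earn the \textit{oracle bound}, in which $\rho(\theta)$ is replaced by $\rho^\star=\inf_\theta\rho(\theta)$.

Asymptotic optimality of AIS is established in \cite{ryu,delyon}. Rates are known for OAIS driven by stochastic gradient descent \cite{am} and by Langevin dynamics \cite{aglobal}. Perello and Akyildiz \cite{perello} showed that stochastic gradient descent can be unstable here, and obtained bounds for Adam and AdaGrad. These rates treat $\rho$ as a generic objective, which must be finite along the trajectory and have uniformly controlled gradient noise. With unrestricted Gaussian proposals this fails even for a Gaussian target, since narrow proposals have $\rho(\theta)=\infty$. Restricting the parameters moves the difficulty into constants that can be exponential in the dimension.

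Polynomial dependence on the dimension has been proved for a fixed proposal in certain Bayesian models \cite{gonzalez}, and for cross-entropy schemes whose target event has probability bounded below \cite{beh}. Moment-matching schemes for R\'enyi divergences are analysed in \cite{guilmeau}. We know of no finite-sample bound that competes with $\rho^\star$, is explicit in the dimension, and assumes nothing about the moments of the weights met along the way.\\

\noindent\textbf{Contribution.} We prove such a bound by replacing assumptions on $\rho$ with an isoperimetric assumption on the target. We follow the mass of $\pi$ on which the weights are too large to be sampled. Minimising the empirical $\chi^2$-divergence gives moderate weights to almost all the mass that a batch can see. Isoperimetry then puts a fixed share of the remaining mass within sight of the next batch.

This yields an oracle inequality for families of finite Vapnik--Chervonenkis (VC) dimension (Theorem~\ref{thm:batch}). Its isoperimetric assumption holds with a dimension-free constant for every log-concave target and all Gaussian proposals (Proposition~\ref{prop:exp}). For Gaussian proposals and one-component targets we also give an adaptive optimiser, in the spirit of \cite{perello}, that takes one gradient step per batch (Theorem~\ref{thm:grad}). Finally, we construct a family for which the leading remainder is optimal up to logarithms (Theorem~\ref{thm:lower}), and show that the assumption on the target cannot be dropped (Proposition~\ref{prop:need}). The bounds are polynomial in $\rho^\star$ and in the inverse of the initial overlap. Either quantity can be large in high dimension.\\

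\noindent\textbf{Notation.} The target is $\pi=\Pi/Z$ on $\R^d$, and only $\Pi$ can be evaluated. The proposals $q_\theta$, $\theta\in\Theta$, are positive wherever $\pi$ is. We write $W_\theta=\Pi/q_\theta$, $w_\theta=\pi/q_\theta$ and $(\phi,\pi)=\int\phi\pi$, and abbreviate $q_{\theta_k},w_{\theta_k}$ to $q_k,w_k$. Throughout, $\rho^\star<\infty$ and $N\geq3$. Note that $\rho^\star\geq1$. The letters $C,c$ denote positive universal constants, and $\tilde{\mathcal O}$ hides powers of $\log N$. Suprema over $\Theta$ and choices of minimisers are assumed measurable.

\section{Technical Background}
Given independent particles $x^{(1)},\dots,x^{(m)}\sim q_\theta$, the self-normalised estimator and its error are
\[
(\phi,\pi^m_\theta)=\frac{\sum_iW_\theta(x^{(i)})\phi(x^{(i)})}{\sum_iW_\theta(x^{(i)})},\qquad
\err_m(\theta)=|(\phi,\pi)-(\phi,\pi^m_\theta)|,
\]
with $0/0=0$. From now on $\|\phi\|_\infty\leq1$. The error is small as soon as most of the target has weights with a moderate second moment.

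\begin{lemma}\label{lem:err}
Let $0\leq p\leq\pi$, $S=\int p^2/q_\theta$ and $\delta=\int(\pi-p)$. Then
\[
\E\,\err_m(\theta)\leq2\sqrt{S/m}+4\delta,\qquad \E\,\err_m(\theta)^2\leq4S/m+16\delta .
\]
\end{lemma}
\begin{proof} See Appendix. \end{proof}

The case $p=\pi$ is \cite[Theorem~2.1]{agapiou}, and splitting off the large weights follows \cite{cd}. For a probability density $\nu$, define the mass left \textit{uncovered at level $M$} by
\[
H_{\nu,\theta}(M)=\int(\nu-Mq_\theta)_+ .
\]
For $\gamma\in(0,1]$, we call $\nu$ \textit{$\gamma$-expanding up to level $N$} if, for all $\theta\in\Theta$ and $1\leq M\leq N$, the function $H=H_{\nu,\theta}$ satisfies
\begin{equation}\label{eq:exp}
H(eM)\leq H(M)-\gamma H(M)\bigl(1-H(M)\bigr)+2/M .
\end{equation}
In words, the distribution of the log-weights has no gaps: if there is mass on both sides of a level, there is mass near it. The constant $\gamma$ plays the part that conductance plays for Markov chains \cite{ls}.

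\section{Two Update Rules for OAIS}
In round $k=0,\dots,T-1$, an OAIS draws $x_k^{(1)},\dots,x_k^{(N)}\sim q_k$ and computes $\theta_{k+1}$ from them. It then reports $(\phi,\pi^m_{\theta_T})$, using $m$ fresh particles. We study two update rules. Neither uses $Z$, $\rho^\star$ or derivatives of $\Pi$.\\

\noindent\textbf{Batch OAIS.} The function
\[
\hat R_k(\theta)=\frac1N\sum_{i=1}^NW_{\theta_k}(x_k^{(i)})\,W_\theta(x_k^{(i)})
\]
is an unbiased estimate of $Z^2\rho(\theta)$. For a tolerance $\eta\in(0,1]$, choose any $\theta_{k+1}$ with
\[
\hat R_k(\theta_{k+1})\leq(1+\eta)\inf_\theta\hat R_k(\theta).
\]
If the infimum is zero, keep $\theta_{k+1}=\theta_k$. This is the classical variance minimisation method \cite{rubinstein,jourdain}. The minimisation needs no further evaluations of $\Pi$. For exponential families it is convex in the natural parameter \cite{ryu}.\\

\noindent\textbf{Normalised OAIS.} Here $\Theta$ consists of all non-degenerate Gaussians, and the parameters are $\alpha\in(0,1)$ and $s\in(0,1/4]$. If $q_k=\mathcal N(\mu_k,\Sigma_k)$, put
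\[
z=\Sigma_k^{-1/2}(x-\mu_k),\qquad t(x)=\bigl(z,\ (zz^\top-I)/\sqrt2\bigr).
\]
Pairs of a vector and a symmetric matrix carry the sum of the Euclidean and Frobenius inner products. Set
\[
c_i=\min\{W_{\theta_k}(x_k^{(i)})/\tau,\,1\}^2,\qquad\text{with $\tau>0$ chosen so that }\textstyle\sum_ic_i=N\alpha .
\]
If fewer than $N\alpha$ weights are positive, let $c_i$ be the indicator of a positive weight. The update is
\[
\hat v=\frac1{N\alpha}\sum_{i=1}^Nc_i\,t(x_k^{(i)}),\qquad q_{k+1}(x)\propto q_k(x)\exp\bigl(s\langle\hat v/|\hat v|,\,t(x)\rangle\bigr),
\]
with no move if $\hat v=0$. The new proposal is Gaussian because $s\sqrt2<1$.

Without clipping, $\hat v$ is the usual OAIS descent direction, expressed in the Fisher metric \cite{amari}. Clipped weights go back to \cite{ionides,koblents}, and the equation for $\tau$ is used in robust statistics \cite{wang}.

\section{Convergence rates}
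We make one assumption on the family and one on the target.

\begin{assumption}\label{as:vc}
The sets $\{w_\theta>y\}$, for $\theta\in\Theta$ and $y>0$, form a class of VC dimension at most $D$, where $D\geq1$.
\end{assumption}

For an exponential family, $D$ can be taken to be the number of sufficient statistics plus one, whatever the target \cite{wenocur}. For Gaussians, $D=(d+1)(d+2)/2$.

\begin{assumption}\label{as:exp}
The target is a mixture $\pi=\sum_{j=1}^Ja_j\nu_j$, with $a_j>0$, of probability densities that are $\gamma$-expanding up to level $N$.
\end{assumption}

The algorithm does not know this decomposition. The initial proposal enters only through its \textit{overlap}
\[
\omega=\min_j\int\min\{a_j\nu_j,\,q_0\}>0 .
\]
When $J=1$, the Bretagnolle--Huber inequality gives $\omega\geq\frac12\exp(-\min\{\KL(\pi\|q_0),\KL(q_0\|\pi)\})$. Hence $1/\omega\leq2\rho(\theta_0)$, and a variational approximation of bounded divergence has overlap bounded below.

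\begin{proposition}\label{prop:exp}
A density $\nu$ is $\gamma$-expanding up to level $N$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\nu$ is log-concave, every $\log q_\theta$ is a polynomial of degree at most $r\geq1$ on its support, and $\gamma=1/(4r^2\log N)$.
\item[(b)] $\nu$ is positive and satisfies the Poincar\'e inequality $\mathrm{Var}_\nu f\leq C_P\E_\nu|\nabla f|^2$. Every $\ell_\theta=\log(\nu/q_\theta)$ is locally Lipschitz with $\E_\nu\exp(|\nabla\ell_\theta|/G)\leq2$, and $\gamma=1/(3+18C_PG^2\log^2N)$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix. \end{proof}

\begin{theorem}[Batch OAIS]\label{thm:batch}
Suppose that Assumptions~\ref{as:vc} and~\ref{as:exp} hold. For $T\geq1$, put
\[
\Delta=\frac{D\rho^\star\log N}{N},\qquad
\varepsilon=\frac{J\sqrt\Delta}{\eta\gamma}+\frac{T\Delta}{\gamma^2\omega^2}+\frac{e^{-\gamma T/9}}{\omega}.
\]
Then, for every $m\geq1$, the last iterate of Batch OAIS satisfies
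\begin{align}
\E\,\err_m(\theta_T)&\leq2\sqrt{(1+4\eta)\rho^\star/m}+C\varepsilon,\label{eq:mae}\\
\E\,\err_m(\theta_T)^2&\leq4(1+4\eta)\rho^\star/m+C\varepsilon.\label{eq:mse}
\end{align}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Proposition~\ref{prop:exp}(a) with $r=2$ gives the main special case.

\begin{corollary}\label{cor}
Let $\Theta$ consist of all non-degenerate Gaussians, and let $\pi$ be a mixture of $J$ log-concave densities. With $T=\lceil144\log^2N\rceil$, the bounds \eqref{eq:mae} and \eqref{eq:mse} hold with
\[
\varepsilon=\frac{Jd}{\eta}\sqrt{\frac{\rho^\star\log^3N}{N}}+\frac{d^2\rho^\star\log^5N}{\omega^2N}.
\]
\end{corollary}

No condition number appears, and the initial proposal affects only the term of order $1/N$. For $J=1$, a budget of $\tilde{\mathcal O}(d^2\rho^\star/\omega^2)$ evaluations makes the remainder smaller than any fixed constant.

The remainder in \eqref{eq:mse} is $\varepsilon$ rather than $\varepsilon^2$, which a median repairs. Each run has error at most four times the right side of \eqref{eq:mae} with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log N\rceil$ independent runs does so with probability at least $1-1/N$. Its MSE is therefore at most $C(\rho^\star/m+\varepsilon^2)$. In Corollary~\ref{cor} with $J=\eta=1$, $m=N$ and $N\geq d^2\rho^\star/\omega^4$, this is $\tilde{\mathcal O}(d^2\rho^\star/n)$, where $n$ counts \textit{all} evaluations of the target.

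For Gaussian proposals and $J=1$, the inner minimisation can be replaced by a single step.

\begin{theorem}[Normalised OAIS]\label{thm:grad}
There are universal constants $C_0,c_0,C_1>0$ with the following property. Let $\Theta$ consist of all non-degenerate Gaussians, and suppose that Assumption~\ref{as:exp} holds with $J=1$. Take
\[
\alpha=\frac{C_0(d+\log N)^2\log N}{N},\qquad s=\frac{c_0}{\log^2N}.
\]
If $\sqrt{\alpha\rho^\star}\leq\gamma\omega/800$ and $C_1\gamma^{-1}\log^3N\leq T\leq N$, then for every $m\geq1$,
\[
\E\,\err_m(\theta_T)\leq\frac{C\sqrt{\rho^\star}}{\gamma}\Bigl(\frac1{\sqrt m}+\sqrt\alpha\Bigr).
\]
\end{theorem}
\begin{proof} See Appendix. \end{proof}

For a log-concave target, $1/\gamma=16\log N$. Once $N$ exceeds $d^2\rho^\star/\omega^2$ by a polylogarithmic factor, $\mathcal O(\log^4N)$ gradient steps give error $\tilde{\mathcal O}(\sqrt{\rho^\star/m}+d\sqrt{\rho^\star/N})$. In \cite{perello}, small gradients imply small error through assumed strong convexity. Here that implication is derived from \eqref{eq:exp}.

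\section{Examples and lower bounds}

\begin{example}
The results cover the three targets in the experiments of \cite{perello}. The Gaussian target and the two-component Gaussian mixture fall under Corollary~\ref{cor}. For the logit-normal target with $\mathrm{Beta}(a,b)$ proposals, pass to the coordinate $y=\mathrm{logit}(x)$, which leaves the weights unchanged. The target becomes standard normal and $|\ell_\theta'(y)|\leq|y|+\max\{a,b\}$. So Proposition~\ref{prop:exp}(b) applies when $a$ and $b$ are bounded above.
\end{example}

\begin{example}
Let $\pi=\mathcal N(0,\sigma^2)$ and $q_0=\mathcal N(0,1)$, with $\sigma^2\geq2$. Then $\rho(\theta_0)=\infty$, so bounds involving the initial loss are vacuous. But $\pi\geq q_0/\sigma$ gives $\omega\geq1/\sigma$, and $\tilde{\mathcal O}(\sigma^2)$ evaluations suffice for any fixed accuracy. Polynomial dependence on $1/\omega$ is unavoidable in general. If $\pi$ is $q_0$ conditioned on an unknown one of $1/\omega$ intervals of equal mass, any method needs order $1/\omega$ evaluations to find its support.
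\end{example}

The remainder in Theorem~\ref{thm:batch} does not shrink with $m$. The next result shows that this is necessary. By a \textit{sampler with budget $n$} we mean any rule that draws $n$ points from adaptively chosen members of the family, observes $\pi$ at them, and returns some $\hat\theta\in\Theta$.

\begin{theorem}\label{thm:lower}
Let $n,D\geq1$ be integers and let $\bar\rho\geq1$, with $D\bar\rho\leq n/100$. There are a family of proposals, a test function and a finite set of targets with the following properties. Every target has $\rho^\star\leq5\bar\rho$, satisfies Assumption~\ref{as:vc} with dimension $D+1$, is $(c/\log n)$-expanding up to level $n$, and has overlap at least $0.9$ with every proposal. Yet for every sampler with budget $n$ and every $m\leq n$, some target has
\[
\E\,\err_m(\hat\theta)\geq\tfrac1{26}\sqrt{D\bar\rho/n}.
\]
\end{theorem}
\begin{proof} See Appendix. \end{proof}

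On these targets Batch OAIS with $m=n$ matches the lower bound up to logarithms. Without Assumption~\ref{as:exp}, a small $\rho^\star$ and a large total overlap are not enough, even with Gaussian proposals.

\begin{proposition}\label{prop:need}
For large $d$ there are a test function and a set of targets on $\R^d$, each with Gaussian $\rho^\star\leq Cd$ and $\int\min\{\pi,\mathcal N(0,I)\}\geq1/2$, such that every algorithm evaluating $\Pi$ at most $e^{d/16}$ times has mean absolute error at least $1/5$ on one of them.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

These targets are mixtures of at most two log-concave densities. So $\omega$ must measure the overlap with every component.

\section{Conclusion}
Under isoperimetry, OAIS reaches the oracle bound at a cost polynomial in the size of the family, in $\rho^\star$, in the inverse expansion constant and in the inverse initial overlap. It does not have to make the $\chi^2$-divergence small in order to do so. The family in Theorem~\ref{thm:lower} is specially constructed, and we do not know whether the factor $d$ in Corollary~\ref{cor} is needed. Our results also leave unmodified Adam and AdaGrad untreated.

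\begin{thebibliography}{99}
\bibitem{bugallo} M. F. Bugallo, V. Elvira, L. Martino, D. Luengo, J. M\'iguez and P. M. Djuri\'c, ``Adaptive importance sampling: the past, the present, and the future,'' \textit{IEEE Signal Process. Mag.}, vol. 34, 2017.
\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, ``Importance sampling: intrinsic dimension and computational cost,'' \textit{Statist. Sci.}, vol. 32, 2017.
\bibitem{am} \"O. D. Akyildiz and J. M\'iguez, ``Convergence rates for optimised adaptive importance samplers,'' \textit{Stat. Comput.}, vol. 31, 2021.
\bibitem{ryu} E. K. Ryu and S. P. Boyd, ``Adaptive importance sampling via stochastic convex programming,'' arXiv:1412.4845, 2014.
\bibitem{delyon} B. Delyon and F. Portier, ``Asymptotic optimality of adaptive importance sampling,'' arXiv:1806.00989, 2018.
\bibitem{aglobal} \"O. D. Akyildiz, ``Global convergence of optimized adaptive importance samplers,'' arXiv:2201.00409, 2022.
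\bibitem{perello} C. A. C. C. Perello and \"O. D. Akyildiz, ``Adaptively optimised adaptive importance samplers,'' arXiv:2307.09341, 2023.
\bibitem{gonzalez} F. Gonz\'alez, V. Elvira and J. M\'iguez, ``Importance sampling for Bayesian inference: polynomial-dimension dependent error bounds,'' arXiv:2604.02094, 2026.
\bibitem{beh} J. Beh, Y. Shadmi and F. Simatos, ``Insight from the Kullback--Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension,'' \textit{Ann. Appl. Probab.}, 2025.
\bibitem{guilmeau} T. Guilmeau, E. Chouzenoux and V. Elvira, ``Regularized R\'enyi divergence minimization through Bregman proximal gradient algorithms,'' arXiv:2211.04776, 2022.
\bibitem{cd} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \textit{Ann. Appl. Probab.}, vol. 28, 2018.
\bibitem{ls} L. Lov\'asz and M. Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' \textit{Random Structures Algorithms}, vol. 4, 1993.
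\bibitem{rubinstein} R. Y. Rubinstein, ``Optimization of computer simulation models with rare events,'' \textit{European J. Oper. Res.}, vol. 99, 1997.
\bibitem{jourdain} B. Jourdain and J. Lelong, ``Robust adaptive importance sampling for normal random vectors,'' \textit{Ann. Appl. Probab.}, vol. 19, 2009.
\bibitem{amari} S. Amari, ``Natural gradient works efficiently in learning,'' \textit{Neural Comput.}, vol. 10, 1998.
\bibitem{ionides} E. L. Ionides, ``Truncated importance sampling,'' \textit{J. Comput. Graph. Statist.}, vol. 17, 2008.
\bibitem{koblents} E. Koblents and J. M\'iguez, ``A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models,'' \textit{Stat. Comput.}, vol. 25, 2015.
\bibitem{wang} L. Wang, C. Zheng, W. Zhou and W.-X. Zhou, ``A new principle for tuning-free Huber regression,'' \textit{Statist. Sinica}, vol. 31, 2021.
\bibitem{wenocur} R. S. Wenocur and R. M. Dudley, ``Some special Vapnik--Chervonenkis classes,'' \textit{Discrete Math.}, vol. 33, 1981.
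\bibitem{nsv} F. Nazarov, M. Sodin and A. Volberg, ``The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions,'' arXiv:math/0108212, 2001.
\bibitem{anthony} M. Anthony and J. Shawe-Taylor, ``A result of Vapnik with applications,'' \textit{Discrete Appl. Math.}, vol. 47, 1993.
\bibitem{cortes} C. Cortes, Y. Mansour and M. Mohri, ``Learning bounds for importance weighting,'' in \textit{Proc. NIPS}, 2010.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \textit{Ann. Probab.}, vol. 22, 1994.
\end{thebibliography}

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:err}]
For an integrable $f$ that vanishes where $\pi$ does, let $I(f)=\frac1m\sum_if(x^{(i)})/q_\theta(x^{(i)})-\int f$. Then
\[
(\phi,\pi_\theta^m)-(\phi,\pi)=I(\phi\pi)-(\phi,\pi^m_\theta)I(\pi).
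\]
So $\err_m\leq X+Y$, where $X=|I(\phi p)|+|I(p)|$ and $Y=|I(\phi(\pi-p))|+|I(\pi-p)|$. We have $\E X^2\leq4S/m$ and $\E Y\leq4\delta$. Since $\err_m\leq2$, we also have $\err_m^2\leq X^2+4Y$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Fix $\theta$ and write $q=q_\theta$, $w=\nu/q$ and $H=H_{\nu,\theta}$. We may assume $2<M\leq N$, since \eqref{eq:exp} is trivial for $M\leq2$.

(a) We use the sharp comparison inequality of Nazarov, Sodin and Volberg \cite[\S2, with the remark ending \S1]{nsv}. For a random vector with a log-concave density, a non-constant polynomial $h$ of degree at most $r$, $y>0$ and $\lambda\geq1$,
\begin{equation}\label{eq:nsv}
\PP\bigl(|h|\geq\mathsf T_r(2\lambda-1)\,y\bigr)\leq\PP(|h|\geq y)^\lambda ,
\end{equation}
where $\mathsf T_r$ is the Chebyshev polynomial.

The log-weight is not a polynomial, so we add a dimension. Let $X\sim\nu$, let $E$ be an independent standard exponential variable, and put $U=E-\log\nu(X)$. The pair $(X,U)$ has the log-concave density $e^{-u}1\{u\geq-\log\nu(x)\}$. The polynomial $h(x,u)=-u-\log q(x)$ satisfies $h(X,U)=\log w(X)-E$. Therefore
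\[
\PP(h\geq\log M)=\E_\nu(1-M/w)_+=H(M),\qquad
\PP(h\leq-\log M)\leq\E_\nu\frac1{Mw}\leq\frac1M .
\]
Take $\lambda=1+\gamma$. Since $\operatorname{arccosh}(1+2\gamma)\leq2\sqrt\gamma$,
\[
\mathsf T_r(1+2\gamma)\leq\cosh(2r\sqrt\gamma)\leq e^{2r^2\gamma}\leq1+1/\log N .
\]
Thus \eqref{eq:nsv} with $y=\log M$ gives
\[
H(eM)\leq\min\{1,H(M)+1/M\}^{1+\gamma}\leq H(M)^{1+\gamma}+2/M .
\]
Finally, $H^\gamma\leq1-\gamma(1-H)$ by concavity.

(b) Put $y=M/w$ and $\kappa=(1-y)_+-(1-ey)_+\in[0,1]$. Then $\delta:=H(M)-H(eM)=\E_\nu\kappa$. Let $f=(1-2y)_+$, whose mean is $P=H(2M)$. On $\{y<1/2\}$ we have $\kappa\geq y$. Hence $f(1-f)\leq2\kappa$ and $|\nabla f|^2\leq2\kappa|\nabla\ell_\theta|^2$ almost everywhere.

With $G_1=3G\log N$, the exponential moment gives
\[
\E_\nu(|\nabla\ell_\theta|^2-G_1^2)_+\leq\int_{G_1}^\infty4xe^{-x/G}\,dx\leq G_1^2/N .
\]
By the Poincar\'e inequality,
\[
P(1-P)=\mathrm{Var}_\nu f+\E_\nu f(1-f)\leq(2+2C_PG_1^2)\delta+2C_PG_1^2/N .
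\]
Since $|P-H(M)|\leq\delta$, we have $H(M)(1-H(M))\leq P(1-P)+\delta$. Multiplying by $\gamma=1/(3+2C_PG_1^2)$ gives $\gamma H(M)(1-H(M))\leq\delta+1/N$, which implies \eqref{eq:exp}.
\end{proof}

Both upper bounds lead to the following recursion.

\begin{lemma}\label{lem:rec}
Let $\gamma,\omega\in(0,1]$ and $x_0,\dots,x_T\in[0,1]$. Suppose that $x_0\leq1-\omega$ and $x_{k+1}\leq x_k-\gamma x_k(1-x_k)+\gamma\omega/16$ for $k<T$. Then $x_k\leq1/4$ whenever $9\gamma^{-1}\log(1/\omega)\leq k\leq T$.
\end{lemma}
\begin{proof}
The map $y\mapsto y+\gamma y(1-y)-\gamma\omega/16$ is increasing on $[0,1]$. On $[3\omega/4,3/4]$ it is at least $(1+\gamma/6)y\geq e^{\gamma/9}y$. By induction, $1-x_k\geq\frac34\min\{1,\omega e^{\gamma k/9}\}$.
\end{proof}

The next lemma describes one round of Batch OAIS. Define
\[
\hat\rho_k=\frac{1+\eta}{Z^2}\inf_\theta\hat R_k(\theta),\qquad
\zeta=\frac4N\log\bigl(4N(2N+1)^{D+1}\bigr).
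\]
Then $\zeta\geq1/N$ and $\rho^\star\zeta\leq C\Delta$. Unbiasedness of $\hat R_k$ gives
\begin{equation}\label{eq:mean}
\E\hat\rho_k\leq(1+\eta)\rho^\star .
\end{equation}

\begin{lemma}\label{lem:round}
Under Assumption~\ref{as:vc}, for each $k$ there is an event $\mathcal V_k$ of probability at least $1-1/N$ on which, for all $A,M>0$,
\begin{align}
\int\min\{\pi,Aq_k\}\,1\{w_{k+1}>M\}&\leq2\hat\rho_k/M+A\zeta,\label{eq:r1}\\
\int\min\{\pi,Aq_k\}\min\{w_{k+1},M\}&\leq(1+\eta)\hat\rho_k+AM\zeta/\eta.\label{eq:r2}
\end{align}
\end{lemma}
\begin{proof}
Condition on the past. Let $Q$ be the law with density $q_k$, and let $Q_N$ be the empirical measure of the batch. We use Vapnik's relative deviation inequality \cite{anthony}, which was applied to importance weights in \cite{cortes}. For a class of sets $F$ with growth function $\mathcal S$, it states that
\[
\PP\Bigl(\exists F:\ Q(F)>Q_N(F)+\sqrt{\zeta Q(F)}\Bigr)\leq4\,\mathcal S(2N)\,e^{-N\zeta/4}.
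\]
Take the sets $F=\{w_k>u,\ w_\theta>y\}$, with $u,y>0$ and $\theta\in\Theta$. Sauer's lemma gives $\mathcal S(2N)\leq(2N+1)^{D+1}$, so the probability is at most $1/N$. Let $\mathcal V_k$ be the complementary event. On it, the arithmetic--geometric mean inequality gives
\[
Q(F)\leq(1+\lambda)Q_N(F)+\zeta/\lambda\qquad(0<\lambda\leq1).
\]
Take $\lambda=1$ and $y=M$, integrate over $u\in(0,A)$, and bound $1\{w_\theta>M\}$ by $w_\theta/M$ on the right. This gives, for every $\theta$,
\begin{equation}\label{eq:alltheta}
\int\min\{\pi,Aq_k\}1\{w_\theta>M\}\leq\frac{2\hat R_k(\theta)}{Z^2M}+A\zeta .
\end{equation}
Taking $\lambda=\eta$ and integrating over $(u,y)\in(0,A)\times(0,M)$ gives
\[
\int\min\{\pi,Aq_k\}\min\{w_\theta,M\}\leq(1+\eta)\hat R_k(\theta)/Z^2+AM\zeta/\eta .
\]
If $\inf\hat R_k>0$, put $\theta=\theta_{k+1}$. If $\inf\hat R_k=0$, combine \eqref{eq:alltheta} with $\int\pi1\{w_\theta\leq M\}\leq M$, take the infimum over $\theta$, and let $M\to0$. We get $\int\min\{\pi,Aq_k\}\leq A\zeta$, which implies both claims for any $\theta_{k+1}$.
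\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $k_0=\lceil9\gamma^{-1}\log(1/\omega)\rceil$. We may assume that $T>k_0$ and $\sqrt{\rho^\star\zeta}\leq\min\{\eta,\gamma\omega\}/100$. Otherwise $\varepsilon\geq c$, and the claims follow from $\err_m\leq2$. We use the two levels
\[
M_0=\eta\sqrt{\rho^\star/\zeta},\qquad M_1=\frac{\gamma\omega}{100\,\zeta},
\]
which satisfy $1\leq M_0\leq M_1\leq\omega N$. Let $\mathcal A$ be the event that, for all $k<T$, $\mathcal V_k$ holds and $2\hat\rho_k+2\leq\gamma\omega M_1/32$. By \eqref{eq:mean} and Markov's inequality,
\begin{equation}\label{eq:fail}
\PP(\mathcal A^c)\leq CT\Delta/(\gamma\omega)^2 .
\end{equation}

\textit{Step 1: the recursion.} Work on $\mathcal A$. Fix a component $j$, write $a=a_j\geq\omega$, and let $h_k(M)=\int(a\nu_j-Mq_k)_+$. Since $a\nu_j\leq\pi$, we have
\[
h_{k+1}(M)\leq\int a\nu_j1\{w_{k+1}>M\},\qquad a\nu_j\leq(a\nu_j-Aq_k)_++\min\{\pi,Aq_k\}.
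\]
So \eqref{eq:r1} gives
\begin{equation}\label{eq:star}
h_{k+1}(M)\leq h_k(A)+2\hat\rho_k/M+A\zeta .
\end{equation}
Now $h_k(M)=aH_{\nu_j,\theta_k}(M/a)$, and $1\leq M/a\leq N$ for $M\in\{M_0,M_1\}$. Taking $A=eM$ and using \eqref{eq:exp}, we obtain for both levels
\begin{equation}\label{eq:rec}
h_{k+1}(M)\leq h_k(M)-\gamma h_k(M)\bigl(1-h_k(M)/a\bigr)+\xi_k(M),
\end{equation}
where $\xi_k(M)=(2\hat\rho_k+2)/M+eM\zeta$.

\textit{Step 2: covering most of each component.} On $\mathcal A$ we have $\xi_k(M_1)\leq\gamma\omega/16$. Also $h_0(M_1)\leq h_0(1)\leq a-\omega$. Apply Lemma~\ref{lem:rec} to $x_k=h_k(M_1)/a$, with $\omega/a$ in place of $\omega$. It gives $h_k(M_1)\leq a/4$ for $k_0\leq k\leq T$.

\textit{Step 3: covering the rest.} Let $k_0\leq k<T$. By \eqref{eq:star} with $A=M_1$,
\[
h_{k+1}(M_0)\leq a/2+\xi_k(M_0).
\]
Use this bound when $h_k(M_0)>2a/3$, and use \eqref{eq:rec} otherwise. In both cases,
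\[
h_{k+1}(M_0)\leq(1-\gamma/4)\,h_k(M_0)+\xi_k(M_0).
\]
By \eqref{eq:mean}, $\E\xi_k(M_0)\leq9\sqrt{\rho^\star\zeta}/\eta$. Iterate from $h_{k_0}(M_0)\leq a$ and sum over the components. Since $(\pi-JM_0q)_+\leq\sum_j(a_j\nu_j-M_0q)_+$, we get
\begin{equation}\label{eq:uncovered}
\E\Bigl[1_{\mathcal A}\int(\pi-JM_0q_{T-1})_+\Bigr]\leq\frac{Ce^{-\gamma T/9}}\omega+\frac{CJ\sqrt\Delta}{\eta\gamma}.
\end{equation}

\textit{Step 4: the last round.} Define
\[
p=1_{\mathcal A}\,\min\{\pi,JM_0q_{T-1}\}\,1\{w_T\leq M_0/J\}.
\]
Apply Lemma~\ref{lem:round} with $k=T-1$, $A=JM_0$ and $M=M_0/J$. By \eqref{eq:r1}, on $\mathcal A$ the last indicator removes mass at most $J\xi_{T-1}(M_0)$. Together with \eqref{eq:fail} and \eqref{eq:uncovered}, this gives $\E\int(\pi-p)\leq C\varepsilon$. By \eqref{eq:r2} and \eqref{eq:mean},
\[
\E\int\frac{p^2}{q_T}\leq\E\int p\,w_T\leq(1+\eta)^2\rho^\star+\frac{M_0^2\zeta}\eta\leq(1+4\eta)\rho^\star .
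\]
Apply Lemma~\ref{lem:err} conditionally on the $T$ rounds and take expectations, using Jensen's inequality for \eqref{eq:mae}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Put $b=\sqrt{\alpha\rho^\star}$. We show that the algorithm descends on
\[
\K(q)=\inf_{0\leq p\leq\pi}\Bigl\{\int(\pi-p)+\Bigl(\alpha\int p^2/q\Bigr)^{1/2}\Bigr\}\in[0,1].
\]
Write $\K_k=\K(q_k)$ and $\gamma'=s\gamma/120$. We claim that, given the past, with probability at least $1-3N^{-2}$,
\begin{equation}\label{eq:Krec}
\K_{k+1}\leq\K_k-\gamma'\K_k(1-\K_k)+sb/5 .
\end{equation}
This is trivial if $\K_k=1$. Assume $\K_k<1$, and write $q=q_k$, $w=w_k$ and $H=H_{\pi,\theta_k}$.

\textit{Step 1: the optimal splitting.} For $0\leq p\leq\pi$, Cauchy--Schwarz gives $(\int p)^2\leq q(w>0)\int p^2/q$. So $\K_k<1$ forces $q(w>0)>\alpha$. By continuity there is $M>0$ such that $\chi=\min\{w/M,1\}$ has $\E_q\chi^2=\alpha$. Note that $q(w>M)\leq\alpha$, and that $M\leq1/\alpha$ because $\chi^2\leq w/M$.

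The expression defining $\K(q)$ is at least $\int(\pi-p)\chi+\int p\chi=\int\pi\chi$. Equality holds for $p=Mq\chi=\min\{\pi,Mq\}$, which we now fix. Thus
\[
\K_k=H(M)+\alpha M,\qquad\int p^2/q=\alpha M^2 .
\]
Let $\tilde p=q\chi^2/\alpha$, a probability density with $\tilde p\leq Nq$, and let $v=\E_{\tilde p}\,t$.

\textit{Step 2: accuracy of the direction.} Since $|t|\leq|z|^2+d$, there is $\Lambda=C(d+\log N)\geq1$ with $q(|t|>\Lambda)\leq N^{-3}$ and $\E_q|t|1\{|t|>\Lambda\}\leq1/N$. The vector $Y=\chi^2t\,1\{|t|\leq\Lambda\}$ has $|Y|\leq\Lambda$ and $\E_q|Y|^2\leq\Lambda^2\alpha$. By Bernstein's inequality in Hilbert space \cite{pinelis}, with probability at least $1-N^{-2}$ its sample mean is within
\[
C\Lambda\bigl(\sqrt{\alpha\log N/N}+\log N/N\bigr)
\]
of its expectation. For large $C_0$ this is at most $\alpha/100$, and so is $1/N$. In the same way, with $\chi_i=\chi(x_k^{(i)})$, we have $|\frac1N\sum_i\chi_i^2-\alpha|\leq\alpha/(100\Lambda)$ with probability at least $1-N^{-2}$. With probability at least $1-N^{-2}$, every particle has $|t|\leq\Lambda$.

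The differences $c_i-\chi_i^2$ all have the same sign, by monotonicity in the clipping level. Hence
\[
\frac1N\sum_i|c_i-\chi_i^2|\leq\Bigl|\alpha-\frac1N\sum_i\chi_i^2\Bigr| .
\]
This also holds when fewer than $N\alpha$ weights are positive. On the intersection of the three events, $|\hat v-v|\leq0.03$. The direction $u=\hat v/|\hat v|$, taken to be zero if $\hat v=0$, then satisfies $\langle u,v\rangle\geq|v|-0.06$.

\textit{Step 3: descent.} A Gaussian integral gives $\E_qe^{\lambda\langle u,t\rangle}\leq e^{\lambda^2}$ for $|\lambda|\leq1/4$. So $g=s\langle u,t\rangle$ satisfies $\E_qe^g\leq1+2s^2$ and $q(|g|>y)\leq3e^{-y/(4s)}$. Since $\tilde p\leq Nq$, it follows that $\E_{\tilde p}\,g^2\leq Cs^2\log^2N$.

We bound $\K_{k+1}$ using $p'=p\,1\{g\geq-1\}$. For small $c_0$,
\[
\int(p-p')\leq3Me^{-1/(4s)}\leq\alpha Ms^2 .
\]
We have $q_{k+1}=qe^g/\E_qe^g$ and $e^{-g}1\{g\geq-1\}\leq1-g+g^2$. Hence
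\[
\int p'^2/q_{k+1}\leq\alpha M^2(1+2s^2)\bigl(1-s\langle u,v\rangle+Cs^2\log^2N\bigr).
\]
Take square roots and use the arithmetic--geometric mean inequality. For small $c_0$ we obtain
\begin{equation}\label{eq:descent}
\K_{k+1}\leq\K_k-\tfrac s2\,\alpha M\bigl(|v|-\tfrac1{10}\bigr).
\end{equation}

\textit{Step 4: small gradients.} Suppose that $|v|\leq1/5$. Let $\bar q$ be the Gaussian with the mean and covariance of $\tilde p$. In the coordinate $z$, its mean has norm at most $1/5$ and its covariance is within $1/3$ of $I$ in Frobenius norm. So $\KL(\bar q\|q)\leq\frac12(\frac1{25}+\frac19)<\log2$. Since $\bar q$ maximises $\E_{\tilde p}\log q_\theta$, Jensen's inequality gives, for every $\theta$,
\[
\rho(\theta)\geq\int\frac{p^2}{q_\theta}=\alpha M^2\,\E_{\tilde p}\frac q{q_\theta}\geq\alpha M^2\exp\Bigl(\E_{\tilde p}\log\frac q{\bar q}\Bigr)=\alpha M^2e^{-\KL(\bar q\|q)} .
\]
Thus $\alpha M\leq\sqrt2\,b$. Whether or not $|v|\leq1/5$, \eqref{eq:descent} now yields
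\begin{equation}\label{eq:descent2}
\K_{k+1}\leq\K_k-\tfrac s{20}(\alpha M-3b).
\end{equation}

\textit{Step 5: expansion.} Let $M_+=\max\{M,\alpha^{-1/2}\}\in[1,N]$. On $[M,\infty)$ the function $H$ is $\alpha$-Lipschitz, because $q(w>M)\leq\alpha$. So \eqref{eq:exp} gives
\[
\gamma H(M_+)(1-H(M_+))\leq e\alpha M_++2/M_+\leq5\alpha M_+ .
\]
Also $|\K_k-H(M_+)|\leq\alpha M_+$. Therefore $\gamma\K_k(1-\K_k)\leq6\alpha M_+\leq6(\alpha M+b)$. Substituting in \eqref{eq:descent2} proves \eqref{eq:Krec}.

\textit{Step 6: iteration.} With probability at least $1-3/N$, \eqref{eq:Krec} holds for all $k<T$. The choice $p=\min\{\pi,q_0\}$ gives $\K_0\leq1-\omega+\sqrt\alpha\leq1-\omega/2$. The hypothesis $b\leq\gamma\omega/800$ gives $sb/5\leq\gamma'\omega/32$ and $\omega\geq N^{-1/2}$. By Lemma~\ref{lem:rec}, $\K_k\leq1/4$ for $k\geq C\log N/\gamma'$. From then on,
\[
\K_{k+1}\leq(1-3\gamma'/4)\K_k+sb/5 .
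\]
For large $C_1$ we conclude that $\K_T\leq1/N+32b/\gamma\leq33b/\gamma$. The optimal splitting for $q_T$ then has $\int(\pi-p)\leq33b/\gamma$ and $\int p^2/q_T\leq33^2\rho^\star/\gamma^2$. Lemma~\ref{lem:err} gives the claim, since the exceptional event contributes at most $6/N\leq6b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a finite state space, whose points may be identified with disjoint unit intervals in $\R$. Put
\[
\epsilon=\tfrac12\sqrt{D\bar\rho/n}\leq\tfrac1{20},\qquad B=\bar\rho/\epsilon\in[20,n],\qquad L=\lceil4\log n\rceil .
\]
The space consists of a centre $o$, \textit{ladder} points $l\in\{1,\dots,L\}$, and \textit{arm} points $(i,\iota,l)$ with $1\leq i\leq D$, $\iota=\pm1$ and $1\leq l\leq L$. For $\sigma,\theta\in\{\pm1\}^D$, define
\begin{align*}
\pi_\sigma(l)&=\frac\epsilon L,&\pi_\sigma(i,\iota,l)&=\frac{\epsilon}{DL}1\{\iota=\sigma_i\},\\
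q_\theta(l)&=\frac{\epsilon}{L\min\{e^l,eB\}},&q_\theta(i,\iota,l)&=\frac\epsilon{DLB}e^{-l(1-\iota\theta_i)/2},
\end{align*}
and put the remaining mass at $o$. Then $\pi_\sigma(o)=1-2\epsilon\geq0.9$. The mass $q_\theta(o)$ is at least $1-\epsilon$ and does not depend on $\theta$. This gives the overlap. Since $\log q_\theta$ is affine in $\theta$, the VC dimension is at most $D+1$.

Call arm $i$ \textit{right} if $\theta_i=\sigma_i$ and \textit{wrong} otherwise. The weight at $(i,\sigma_i,l)$ is $B$ on a right arm and $Be^l$ on a wrong one. Taking $\theta=\sigma$ gives $\rho^\star\leq1+(e+1)\epsilon B\leq5\bar\rho$.

\textit{Expansion.} A point with weight in $[eM,e^2M]$ contributes at least a fifth of its mass to $H(M)-H(eM)$. For $1\leq M\leq B$, some ladder point has such a weight, and $H(M)\leq2\epsilon$. For $B<M\leq n$, every wrong arm contains such a point, and only wrong arms contribute to $H(eM)$. In both cases $H(M)-H(eM)\geq H(M)/(10L)$.

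\textit{Information.} Under every proposal, the points $(i,\cdot,\cdot)$ have total mass at most $2\epsilon/(DB)=1/(2n)$. So the sampler misses them with probability at least $1/2$. In that case its output is unchanged when $\sigma_i$ is flipped. For uniformly random $\sigma$, the fraction $f$ of wrong arms under $\hat\theta$ therefore has $\E f\geq1/4$.

\textit{Error.} Let $\phi$ be the indicator of the arm points with $l>L/2$, and put $\epsilon'=(\phi,\pi_\sigma)\geq\epsilon/2$. Condition on $\sigma$ and $\hat\theta$. The wrong arms contribute to the estimate only if a particle lands in their part with $l>L/2$. This has probability at most $m(\epsilon/B)e^{-L/2}\leq\epsilon/2000$.

If a given particle lands on a right arm, the sum of the weights is at least $w(o)(1+X)$. Here $X$ counts the other particles at $o$. It is binomial, with $\E(1+X)^{-1}\leq1/(mq_{\hat\theta}(o))$. So the right arms contribute at most $(1-f)\epsilon'/\pi_\sigma(o)$ in expectation. Averaging over $\sigma$ and $\hat\theta$,
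\[
\E\,\err_m(\hat\theta)\geq\epsilon'\Bigl(1-\frac{0.75}{0.9}\Bigr)-\frac\epsilon{2000}\geq\frac\epsilon{13}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Let $\varphi$ be the standard Gaussian density. For a unit vector $u$, let $F_u=\{x:u\cdot x\geq\sqrt d,\ |x|\leq2\sqrt d\}$. Its Gaussian measure satisfies
\[
\varphi(F_u)\geq c\,\varphi(u\cdot x\geq\sqrt d)\geq c\,e^{-d/2}/\sqrt d .
\]
The unnormalised targets are $\Pi_0=\varphi$ and $\Pi_u=\varphi+\varphi1_{F_u}/\varphi(F_u)$. Each normalised target is at least $\varphi/2$. For $q=\mathcal N(0,I+(d-1)uu^\top)$,
\[
\varphi/q=\sqrt d\,\exp\bigl(-(1-1/d)(u\cdot x)^2/2\bigr).
\]
Hence $\pi_u\leq Cd\,q$ and $\rho^\star\leq Cd$.

Take $\phi=1\{|x|^2>3d/2\}$. By concentration of the component of $x$ orthogonal to $u$, we have $(\phi,\pi_0)\to0$ and $(\phi,\pi_u)\to1/2$ as $d\to\infty$. A fixed $x$ lies in $F_u$ only if $u\cdot x\geq|x|/2>0$. For uniformly random $u$ this has probability at most $e^{-d/8}$. So an algorithm with at most $e^{d/16}$ evaluations returns the same output on $\Pi_0$ and $\Pi_u$ with probability at least $1-e^{-d/16}$. Its mean absolute error on one of the targets is then at least $1/4-o(1)$.
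\end{proof}

\end{document}
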